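# Stabilization by the Sampling Schedule of a Class of Reaction-Diffusion PDEs under Collocated Proportional Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the sampling instants can replace the observer in boundary control of a class of reaction-diffusion PDEs. The plant is one-dimensional, with unit diffusion, constant reaction coefficient $\lambda\ge\pi^2$, Robin actuation with parameter $q>0$, and a collocated point sensor. The input is the last output sample multiplied by a constant $-\kappa$. This loop is not asymptotically stable in continuous time or under uniform sampling, whatever the gain and the period. It is proved that, for every fixed $\kappa\ge1.3q+4\sqrt\lambda$ with at most one exception, any prescribed exponential decay rate in $H^1$ is attained by a cyclic nonuniform sampling schedule. The schedule is independent of the initial condition and tolerates sufficiently small perturbations. For a given bound on the sampling intervals, the least usable gain is determined within a factor of two. An exact criterion is obtained when the continuous-time loop has one unstable mode. As $\kappa\to\infty$, the infimum of the diameters of stabilizing schedules is asymptotic to $\tau_*/\kappa^2$, with an explicit constant $\tau_*\approx1.359$. A numerical example illustrates the conditions.

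## 1 Introduction

In sampled-data control, the sampling schedule is usually treated as a source of error. A stabilizing controller is designed first, and one then determines how slow or irregular the sampling may be before stability is lost. Finite-dimensional examples show that the schedule can also help: alternating between two periods, each unstable when used alone, may give a stable loop (see the survey [1]).

For parabolic PDEs, emulation of boundary state feedback is justified in [2]. Rathnayake, Diagne and Karafyllis [3] treat a reaction-diffusion equation with Robin actuation and collocated sensing. They prove that an observer-based backstepping controller remains stabilizing under all schedules of small diameter, and they give an event-triggered implementation. Periodic event-triggered and self-triggered versions appear in [4], and abstract observer-based event-triggered designs in [5]. The PDE observer can be replaced by a finite-dimensional compensator of sufficiently high order [6,7,8]. Stability tests for given infinite-dimensional sampled-data loops are developed in [9].

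Other designs avoid the observer by enriching the gain or the hold. They include generalized holds and periodic gains [10,11,12], operator-valued gains on distributed samples [13], and time-varying memoryless gains for finite-dimensional plants [14,15]. Recently, Zhang and Fridman [16] have stabilized every controllable and observable finite-dimensional linear plant with time-varying gains acting on delayed outputs.

The collocated configuration of [3] is hard for static feedback. A proportional gain only changes the Robin parameter, and it is observed in [3, Remark 1] that no positive Robin parameter gives stability once the reaction coefficient exceeds the first Dirichlet eigenvalue. A time-varying gain does not help either, because the closed loop preserves positivity. A zero-order hold, however, need not preserve positivity. This suggests the following question.

*If the observer is removed and the sampled boundary value is fed back through one constant gain, can the sampling instants alone stabilize the plant?*

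This paper answers the question affirmatively for gains above an explicit bound, apart from at most one resonant value. One gain serves for all decay rates, and the number of unstable modes is arbitrary. The controller has no state other than the held sample, and its gain never changes. To our knowledge, no such result was available. We also prove converse results. In particular, sufficiently fast sampling never stabilizes this loop, and at high gain the transition occurs at a sharply determined diameter.

The proof uses the single negative eigenvalue created by the hold. As the holding time grows, its modulus crosses the positive eigenvalues, and each crossing allows two neighboring modes to be exchanged. The idea of exchanging directions where domination fails comes from the theory of Lyapunov exponents and of the lower spectral radius [17,18]. Moving energy to higher modes to accelerate parabolic decay is used in [19]. In those works, the exchanges are produced by perturbations chosen for the purpose. Here they must be generated by the holding time. We organize them with the classical cell decomposition of the Grassmannian, in the spirit of semigroup actions on flag manifolds [20].

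Section 2 describes the plant and the feedback. Section 3 constructs the stabilizing schedules. Section 4 gives necessary conditions and explicit thresholds. Section 5 treats the example of [3], and Section 6 lists what remains open.

*Notation:* $\|\cdot\|$ is the norm of $L^2(0,1)$, and $u[t]$ is the profile $u(\cdot,t)$. The state space is $V=\{f\in H^1(0,1):f(0)=0\}$, with $\|f\|_V^2=\|f'\|^2+qf(1)^2$. This norm is equivalent to the $H^1$-norm. Solutions are weak solutions. The Riemann zeta function is denoted by $\zeta$.

## 2 Proportional Boundary Feedback and Emulation

The plant is

$$
u_t=\varepsilon u_{xx}+\lambda u,\qquad u(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{1}
$$

with $x\in(0,1)$, $u[0]\in V$, and output $y(t)=u(1,t)$. We take $\varepsilon=1$. The general case follows by rescaling time and replacing $\lambda$ with $\lambda/\varepsilon$. The next assumption is in force throughout.

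**Assumption 1.** $q>0$ and $\lambda\ge\pi^2$.

**Remark 1.** For $\lambda<\pi^2$, a large constant gain already stabilizes (1) in continuous time. The restriction $q>\lambda/2\varepsilon$ of [3] is not needed here.

Testing (1) with $\sin\pi x$ gives, for any input,

$$
\frac{d}{dt}\int_0^1u\sin(\pi x)\,dx=(\lambda-\pi^2)\int_0^1u\sin(\pi x)\,dx+\pi y(t).\tag{2}
$$

Hence a solution with $u[0]\ge0$, $u[0]\neq0$ cannot converge to zero if its output stays nonnegative. The standard positivity argument then excludes continuous-time memoryless gains.

**Proposition 1.** *Let $U(t)=-k(t)y(t)$, with $k$ measurable and locally bounded. If $u[0]\ge0$ and $u[0]\ne0$, then $\|u[t]\|\ge ce^{(\lambda-\pi^2)t}$ for some $c>0$.*

*Proof:* Let $v=\max\{-u,0\}$. Testing with $v$ and using $v(1)^2\le2\|v\|\|v_x\|$, we obtain

$$
\tfrac12\tfrac{d}{dt}\|v\|^2=-\|v_x\|^2+\lambda\|v\|^2-(q+k)v(1)^2\le\big(\lambda+(q+k)^2\big)\|v\|^2 .
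$$

Thus $v\equiv0$, so $y\ge0$, and (2) applies. ∎

### 2.1 Emulation of the Proportional Feedback

A *schedule* is a sequence $0=t_0<t_1<\cdots$ tending to infinity. Its intervals are $h_j=t_{j+1}-t_j$, and its *diameter* is $\sup_jh_j$. It is *uniform* if $(h_j)$ is constant and *cyclic* if $(h_j)$ is periodic. The control law is

$$
U(t)=-\kappa\,u(1,t_j),\qquad t\in[t_j,t_{j+1}).\tag{3}
$$

A schedule is *stabilizing* if $\|u[t]\|\to0$ for every $u[0]\in V$. It *attains the rate* $\sigma>0$ if there is $M$ such that

$$
\|u[t]\|_V\le Me^{-\sigma t}\|u[0]\|_V\qquad\text{for all }t\ge0,\ u[0]\in V.\tag{4}
$$

The positive results require the following.

**Assumption 2.** $\kappa>0$ and $\sqrt\lambda\cos\sqrt\lambda+(q+\kappa)\sin\sqrt\lambda\ne0$.

**Remark 2.** The second condition excludes at most one gain. For that gain, $\sin(\sqrt\lambda x)$ is an equilibrium under every schedule. Gains $\kappa\le0$ are ruled out in Theorem 2. Assumption 2 is therefore necessary for stabilization.

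### 2.2 Well-posedness Issues

Let $\nu_n\in((n-\frac12)\pi,n\pi)$, $n\ge1$, be the roots of $\nu\cot\nu=-q$. Let $\phi_n$ be the positive multiple of $\sin(\nu_nx)$ with $\|\phi_n\|=1$. These functions form an orthonormal basis of $L^2(0,1)$. Put $\mu_n=\nu_n^2-\lambda$ and $c_n=\phi_n(1)$. Then

$$
\mu_1<0,\qquad c_1>0,\qquad c_n^2=\frac{2\nu_n^2}{\nu_n^2+q^2+q}\in(0,2).
$$

For $f\in V$, write $f_n=\int_0^1f\phi_n\,dx$. We have $\|f\|_V^2=\sum\nu_n^2f_n^2$ and $f(1)=\sum c_nf_n$. Expanding $\sinh(\omega x)$ and evaluating at $x=1$ gives

$$
\sum_{n\ge1}\frac{c_n^2}{\nu_n^2+\omega^2}=\frac1{q+\omega\coth\omega},\qquad\omega>0.\tag{5}
$$

Define

$$
w_n(h)=e^{-\mu_nh},\qquad\psi_n(h)=\int_0^he^{-\mu_ns}ds,\qquad S(h)=\sum_{n\ge1}c_n^2\psi_n(h).
$$

The function $S$ is the output of (1), started from rest, under a unit step input.

**Proposition 2.** *For every $\kappa\in\mathbb R$, every schedule and every $u[0]\in V$, the system (1), (3) has a unique solution in $C^0(\mathbb R_+;V)$. It satisfies $u[t_j+h]=\Phi(h)u[t_j]$ for $0\le h\le h_j$, where*

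$$
(\Phi(h)f)_n=w_n(h)f_n-\kappa c_n\psi_n(h)f(1).\tag{6}
$$

*The operators $\Phi(h)$ on $V$ are uniformly bounded for bounded $h\ge0$. For $h>0$ they are compact and depend analytically on $h$ in operator norm.*

*Proof:* System (1) is equivalent to $\dot u_n=-\mu_nu_n+c_nU$, which gives (6) and uniqueness. On bounded subsets of $\{\operatorname{Re}h\ge0\}$ we have $|w_n|\le C$ and $|\psi_n|\le C\nu_n^{-2}$. This gives boundedness on $V$ and, by dominated convergence, continuity of solutions. On compact subsets of $\{\operatorname{Re}h>0\}$ we also have $w_n\to0$ uniformly. There $\Phi(h)$ is the uniform limit, in operator norm, of its holomorphic finite-rank truncations. ∎

## 3 Stabilization by the Sampling Schedule

The main result is Theorem 1. Lemmas 1 and 2 describe a single holding interval. Lemma 3 exchanges two neighboring modes, and Lemma 4 combines the exchanges.

**Definition 1.** For $f,g\in V$ and $h>0$, set

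$$
\mathcal E(f,g)=\int_0^1(f'g'-\lambda fg)\,dx+(q+\kappa)f(1)g(1)=\sum_n\mu_nf_ng_n+\kappa f(1)g(1),
$$

$$
(f,g)_h=\sum_n\frac{f_ng_n}{\psi_n(h)},\qquad F_h(z)=\sum_n\frac{c_n^2\psi_n(h)}{w_n(h)-z}.
$$

Since $\nu_n^2\psi_n(h)\to1$, the inner product $(\cdot,\cdot)_h$ defines an equivalent norm on $V$. The form $\mathcal E$ is indefinite.

**Lemma 1.** *Let $\kappa>0$ and $h>0$.*

*(a) We have $\mathcal E(f,g)=(f-\Phi(h)f,g)_h$. In particular, $\Phi(h)$ is self-adjoint for $(\cdot,\cdot)_h$.*

*(b) The eigenvalues $z_k(h)$, $k\ge0$, of $\Phi(h)$ are simple and satisfy*

$$
z_0<0,\qquad w_{k+1}<z_k<w_k\quad(k\ge1).\tag{7}
$$

*The eigenvectors $v_k(h)$, normalized to equal $1$ at $x=1$, have coefficients*

$$
(v_k)_n=\frac{\kappa c_n\psi_n}{w_n-z_k}.\tag{8}
$$

*They form a basis of $V$ that is orthogonal for both $(\cdot,\cdot)_h$ and $\mathcal E$. Each $z_k$ and $v_k$ is analytic in $h$.*

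*(c) For $r>0$, the numbers $|z_0|-r$ and $\kappa F_h(-r)-1$ have the same sign. Moreover,*

$$
\kappa S(h)-w_1(h)<|z_0(h)|<\kappa S(h).\tag{9}
$$

*(d) Under Assumption 2, $z_k\ne1$ and $\mathcal E(v_k,v_k)\ne0$ for every $k\ge0$.*

*Proof:* Since $1-w_n=\mu_n\psi_n$, we have

$$
(f-\Phi f)_n=\psi_n\big(\mu_nf_n+\kappa c_nf(1)\big),\tag{10}
$$

which proves (a).

For (b), we use the classical secular equation for a rank-one perturbation [21]. The eigenvalue equation is $(w_n-z)f_n=\kappa c_n\psi_nf(1)$. If $f(1)=0$, at most one $f_n$ is nonzero, and $c_n\ne0$ forces $f=0$. So we may take $f(1)=1$. Then $z\ne w_n$ for all $n$. Also $z\ne0$, because $c_n\psi_n/w_n$ is unbounded. The eigenvalues are thus exactly the real roots of $\kappa F_h(z)=1$, with eigenvectors (8).

The function $F_h$ increases from $-\infty$ to $+\infty$ on each $(w_{k+1},w_k)$, and it is negative on $(w_1,\infty)$. It increases from $0$ to $+\infty$ on $(-\infty,0)$. This proves (7) and the first claim of (c). The basis property follows from the spectral theorem and (a). Simple isolated eigenvalues of an analytic family are analytic, as are their eigenprojections [22, Chapter VII].

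The bounds (9) follow from $1=\kappa\sum c_n^2\psi_n/(w_n+|z_0|)$ and $0<w_n\le w_1$, where the last inequality is strict for $n\ge2$.

Finally, $\mathcal E(v_k,g)=(1-z_k)(v_k,g)_h$. If $z_k=1$, then $v_k$ solves $f''+\lambda f=0$ with $f(0)=f'(1)+(q+\kappa)f(1)=0$. Assumption 2 excludes this. ∎

We next compare the eigenvectors belonging to different holding times.

**Definition 2.** For a set $J\subset\{0,1,2,\dots\}$ with $p$ elements, let

$$
\Omega_J(s,h)=\det\big[\mathcal E(v_i(s),v_l(h))\big]_{1\le i\le p,\ l\in J}.
$$

Write $J_p^+=\{1,\dots,p\}$ and $J_p^-=\{0,\dots,p-1\}$.

**Lemma 2.** *Under Assumption 2, for every $h>0$ and $p\ge1$, the functions $s\mapsto\Omega_{J_p^\pm}(s,h)$ have only isolated zeros in $(0,\infty)$.*

*Proof:* Both functions are analytic, so it suffices to show that neither vanishes identically. By Lemma 1(d), $\Omega_{J_p^+}(h,h)=\prod_{i=1}^p\mathcal E(v_i,v_i)\ne0$.

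For $J_p^-$ and $s=h$, the row $i=p$ and the column $l=0$ vanish. With a dot denoting differentiation in the holding time,

$$
\partial_s\Omega_{J_p^-}(s,h)\big|_{s=h}=\pm\,\mathcal E(\dot v_p,v_0)\prod_{i=1}^{p-1}\mathcal E(v_i,v_i).
$$

As $\mathcal E(\dot v_p,v_0)=(1-z_0)(\dot v_p,v_0)_h$, we must show that $(\dot v_p,v_0)_h\ne0$.

Differentiating $\Phi v_p=z_pv_p$ and pairing with $v_0$ gives

$$
(z_p-z_0)(\dot v_p,v_0)_h=(\dot\Phi v_p,v_0)_h .
$$

By (6) and (10), $(\dot\Phi f)_n=-(w_n/\psi_n)(f-\Phi f)_n$. Furthermore, $w_n/\psi_n=\rho(w_n)$, where

$$
\rho(w)=\Big(\int_0^hw^{-t/h}dt\Big)^{-1}
$$

is strictly increasing on $(0,\infty)$. Using (8), we obtain

$$
(\dot\Phi v_p,v_0)_h=(z_p-1)\kappa^2\sum_n\frac{c_n^2\psi_n\,\rho(w_n)}{(w_n-z_p)(w_n-z_0)}.
$$

The same series without the factor $\rho(w_n)$ equals $\kappa^{-2}(v_p,v_0)_h=0$. Subtracting $\rho(z_p)$ times that series yields

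$$
(\dot\Phi v_p,v_0)_h=(z_p-1)\kappa^2\sum_n\frac{c_n^2\psi_n}{w_n-z_0}\cdot\frac{\rho(w_n)-\rho(z_p)}{w_n-z_p}.
$$

Every term of this sum is positive, and $z_p\ne1$. ∎

For the next two lemmas, let Assumption 2 hold. Fix an integer $N\ge1$ and numbers $0<a<b$ such that

$$
|z_0(a)|<z_{2N}(a),\qquad|z_0(b)|>z_1(b).\tag{11}
$$

For $1\le k<2N$, the analytic function $|z_0|-z_k$ is negative at $a$ and positive at $b$. Choose a zero $s_k\in(a,b)$ at which it changes sign. By Lemma 2, we can then choose $h_*\in(a,b)$, close to $a$, such that

$$
|z_0(h_*)|<z_{2N}(h_*),\qquad\Omega_{J_p^\pm}(h_*,s_k)\ne0\quad(1\le p\le2N,\ 1\le k<2N).\tag{12}
$$

**Definition 3.** Put $D=\Phi(h_*)$, $e_i=v_i(h_*)$ and $d_i=z_i(h_*)$. Let $\ell_i(f)=\mathcal E(f,e_i)/\mathcal E(e_i,e_i)$ be the coordinates in the basis $(e_i)_{i\ge0}$. Set $E_p=\operatorname{span}\{e_1,\dots,e_p\}$, with $E_0=\{0\}$. A *word* is a finite product of operators $\Phi(h)$ with $h\in(a,b)$.

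In the remaining proofs of this section, operator norms and orthogonal complements refer to $(\cdot,\cdot)_{h_*}$. Thus $E_p^\perp=\bigcap_{i=1}^p\ker\ell_i$, and (12) gives

$$
\|D\|=d_1,\qquad\|D|_{E_p^\perp}\|=\max\{d_{p+1},|d_0|\}<d_p\quad(1\le p\le2N).\tag{13}
$$

For $1\le k<2N$ and $\gamma\in\mathbb R$, let $R_k(\gamma)$ be the invertible map of $E_{2N}$ that fixes $e_i$ for $i\ne k,k+1$ and satisfies

$$
R_k(\gamma)e_k=\gamma e_k+e_{k+1},\qquad R_k(\gamma)e_{k+1}=e_k .
$$

**Lemma 3.** *For each $1\le k<2N$, there are an integer $m\ge1$, a number $\gamma_0>0$, and a factorization*

$$
\Phi(h(\gamma))^m\big|_{E_{2N}}=L(\gamma)R_k(\gamma)B(\gamma),\qquad|\gamma|\le\gamma_0.\tag{14}
$$

*Here $h(\gamma)\in(a,b)$ and the linear maps $B(\gamma):E_{2N}\to E_{2N}$ and $L(\gamma):E_{2N}\to V$ are continuous in $\gamma$. For $1\le i\le2N$, they satisfy*

$$
B(\gamma)E_i=E_i,\qquad L(\gamma)e_i-e_i\in E_i^\perp.\tag{15}
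$$

*Proof:* Consider the leading principal minors

$$
\Delta_p(h)=\det\big[\ell_i(\Phi(h)^me_j)\big]_{1\le i,j\le p},\qquad1\le p\le2N,
$$

and put $\Delta_0=1$. We first choose $m$ so that $\Delta_k$ changes sign at a point where the other minors are nonzero.

Expansion in the basis $v_l=v_l(h)$ gives

$$
\ell_i(\Phi(h)^me_j)=\frac1{\mathcal E(e_i,e_i)}\sum_{l\ge0}z_l^m\,\frac{\mathcal E(e_i,v_l)\,\mathcal E(e_j,v_l)}{\mathcal E(v_l,v_l)}.
$$

Write $z_J=\prod_{l\in J}z_l$. The Cauchy–Binet formula yields

$$
\Delta_p=\sum_{|J|=p}\alpha_Jz_J^m,\qquad\alpha_J(h)=\frac{\Omega_J(h_*,h)^2}{\prod_{i=1}^p\mathcal E(e_i,e_i)\prod_{l\in J}\mathcal E(v_l,v_l)}.\tag{16}
$$

The sum $\sum_{|J|=p}|\alpha_J(h)|$ is locally bounded in $h$. Indeed, up to a constant factor it is the Gram determinant of the $p$ sequences $\big(\mathcal E(e_i,v_l)|\mathcal E(v_l,v_l)|^{-1/2}\big)_{l\ge0}$. By Lemma 1(a), their squared $\ell^2$-norms are at most $(e_i,e_i)_h\sup_l|1-z_l|$.

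At $h=s_k$ we have $z_1>\dots>z_k=|z_0|>z_{k+1}>\cdots$. Therefore, among sets with $p$ elements, $|z_J|$ is maximized

- only by $J_p^+$ if $p<k$;
- only by $J_p^-$ if $p>k$;
- exactly by $J_k^+$ and $J_k^-$ if $p=k$.

By (12), the corresponding coefficients $\alpha_J(s_k)$ are nonzero. The eigenvalues are continuous and the positive ones remain ordered. Hence there is a compact interval $Q\subset(a,b)$, with $s_k$ in its interior, on which these coefficients do not vanish and the gaps to all other $|z_J|$ are uniform.

It follows that, for all large $m$, the minors $\Delta_p$ with $p\ne k$ have no zero in $Q$. Moreover, for some $\theta\in(0,1)$ and uniformly on $Q$,

$$
\frac{\Delta_k}{(z_1\cdots z_k)^m}=\alpha_{J_k^+}+(-1)^m\alpha_{J_k^-}\Big(\frac{|z_0|}{z_k}\Big)^m+O(\theta^m).\tag{17}
$$

Choose the parity of $m$ so that the first two terms on the right have opposite signs. The interval $Q$ contains a point with $|z_0|<z_k$ and a point with $|z_0|>z_k$. For large $m$, the minor $\Delta_k$ has opposite signs at these two points. Fix such an $m$. By analyticity, $\Delta_k$ has a zero $\bar h$ of odd order between them.

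For $h$ near $\bar h$, apply Gaussian elimination to the matrix $[\ell_i(\Phi(h)^me_j)]_{1\le i,j\le2N}$, treating the indices $k,k+1$ as one block. This requires only that $\Delta_p\ne0$ for $p\ne k$. We obtain an analytic factorization $L_0\Lambda B_0$, with $L_0$ unit lower triangular and $B_0$ unit upper triangular. The matrix $\Lambda$ is invertible and is diagonal except for one $2\times2$ block $(P_{ij})$, in which $P_{11}=\Delta_k/\Delta_{k-1}$.

At $\bar h$ we have $P_{11}=0$, so $P_{21}\ne0$. With $\gamma=P_{11}/P_{21}$,

$$
\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix}=\begin{pmatrix}\gamma&1\\1&0\end{pmatrix}\begin{pmatrix}P_{21}&P_{22}\\0&P_{12}-\gamma P_{22}\end{pmatrix}.
$$

Thus $\Lambda B_0=R_k(\gamma)B$, with $B$ invertible and upper triangular. The analytic function $\gamma(h)$ has a zero of odd order at $\bar h$, so it has a continuous local inverse $h(\gamma)$.

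Define $L=\Phi(h)^mB^{-1}R_k(\gamma)^{-1}$. Then $[\ell_i(Le_j)]_{1\le i,j\le2N}=L_0$, which gives (14) and (15). ∎

**Lemma 4.** *There is a word $W$ such that $WE_N\subset E_N^\perp$. It uses at most $N^2$ holding times other than $h_*$.*

*Proof:* We measure the distance between $N$-dimensional subspaces of $V$ by the norm of the difference of their orthogonal projections.

For $I\subset\{1,\dots,2N\}$ with $|I|=N$, let $\mathcal C_I$ be the set of subspaces having a basis $(f^j)_{j\in I}$ with $f^j\in E_j\setminus E_{j-1}$. Each such subspace has exactly one basis of the form

$$
f^j=e_j+\sum_{1\le i<j,\ i\notin I}\xi_{ij}e_i,\qquad j\in I.\tag{18}
$$

The coordinates $\xi_{ij}$ identify the cell $\mathcal C_I$ homeomorphically with a Euclidean space. The maps $B(\gamma)^{\pm1}$ of Lemma 3 preserve every cell.

Call $I$ *reachable* if, for every compact $K\subset\mathcal C_I$ and every $\eta>0$, there are words $W(X)$, $X\in K$, with two properties:

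- they have a common number of factors, with holding times continuous in $X$;
- $W(X)E_N$ has dimension $N$ and lies within distance $\eta$ of $X$.

The set $\{1,\dots,N\}$ is reachable by the empty word, since its cell consists of $E_N$ alone.

*Step 1: raising one index.* Suppose that $I$ is reachable, $k\in I$, $k<2N$ and $k+1\notin I$. We show that $I'=(I\setminus\{k\})\cup\{k+1\}$ is reachable.

Let $K\subset\mathcal C_{I'}$ be compact and let $\eta>0$. Take the objects of Lemma 3 for this $k$. Negative powers of $D$ will be taken on $E_{2N}$. If $X\in K$ has coordinates $\xi_{ij}$, then $D^{-r}X\in\mathcal C_{I'}$ has coordinates $(d_j/d_i)^r\xi_{ij}$. Set

$$
\gamma=\gamma(X)=(d_{k+1}/d_k)^r\,\xi_{k,k+1}.
$$

For large integers $r$, we have $|\gamma|\le\gamma_0$ on $K$.

The basis vector of $D^{-r}X$ with index $k+1$ lies in $e_{k+1}+\gamma e_k+E_{k-1}$. The map $R_k(\gamma)^{-1}$ sends it into $e_k+E_{k-1}$ and preserves every $E_j$ with $j\ne k$. Consequently,

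$$
Y(X):=B(\gamma)^{-1}R_k(\gamma)^{-1}D^{-r}X\in\mathcal C_I .
$$

By (14), the word $Z(X)=D^r\Phi(h(\gamma))^m$ satisfies

$$
Z(X)\,Y(X)=D^rL(\gamma)D^{-r}X .
$$

By (13) and (15), for $1\le i\le2N$,

$$
D^rL(\gamma)D^{-r}e_i-e_i=d_i^{-r}D^r\big(L(\gamma)e_i-e_i\big)\to0\qquad(r\to\infty),
$$

uniformly for $|\gamma|\le\gamma_0$. We may therefore fix $r$ so that, for all $X\in K$, the map $Z(X)$ is injective on $Y(X)$ and $Z(X)Y(X)$ is within $\eta/2$ of $X$.

With $r$ fixed, $Y$ and $Z$ are continuous on the compact set $K$. Hence there is $\eta'>0$ with the following property. For all $X\in K$ and all $N$-dimensional $Y'\subset V$ within $\eta'$ of $Y(X)$, the space $Z(X)Y'$ has dimension $N$ and is within $\eta$ of $X$.

Apply the reachability of $I$ to the compact set $Y(K)$ with tolerance $\eta'$, and call the resulting words $W'(\cdot)$. The words $W(X)=Z(X)W'(Y(X))$ show that $I'$ is reachable.

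*Step 2: reaching the target exactly.* Raise the index $N$ to $2N$, then $N-1$ to $2N-1$, and so on. After $N^2$ applications of Step 1, the set $I^*=\{N+1,\dots,2N\}$ is reachable. Each application adds at most one holding time other than $h_*$.

The cell $\mathcal C_{I^*}$ has coordinates $\xi\in\mathbb R^{N\times N}$. Let $K$ be the closed unit ball in these coordinates, and take words $W(\xi)$ with a small tolerance $\eta$. Then $W(\xi)E_N$ has a unique basis $(\tilde f^j)_{j\in I^*}$ with $\ell_i(\tilde f^j)=\delta_{ij}$ for $i\in I^*$. The matrix

$$
\tilde\xi(\xi)=\big[\ell_i(\tilde f^j)\big]_{1\le i\le N,\ j\in I^*}
$$

is continuous in $\xi$. If $\eta$ is small enough, then $|\tilde\xi(\xi)-\xi|\le1$ on $K$.

By Brouwer's theorem, the map $\xi\mapsto\xi-\tilde\xi(\xi)$ has a fixed point in $K$. At that point $\tilde\xi=0$, which means that $W(\xi)E_N\subset E_N^\perp$. ∎

The main result now follows. Its hypothesis is that, for some constant sampling period, the dominant eigenvalue of the loop is the negative one.

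**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$
|z_0(b)|>z_1(b)\quad\text{for some }b>0.\tag{19}
$$

*Then every rate $\sigma>0$ is attained by a cyclic schedule of diameter less than $b$.*

*More precisely, choose $N\ge1$ with $\mu_1+\mu_{N+1}\ge2\sigma$. Choose $a\in(0,b)$ with $|z_0(a)|<z_{2N}(a)$. This inequality holds whenever $\kappa S(a)\le w_{2N+1}(a)$, and hence for all small $a$. Then there are a periodic sequence $(\bar h_j)$ in $(a,b)$, taking at most $N^2+1$ values, and constants $M,\delta>0$, such that (4) holds for every schedule with $\sup_j|h_j-\bar h_j|\le\delta$.*

*Proof:* The claim about $a$ follows from (7) and (9), since $S(a)\to0$ and $w_{2N+1}(a)\to1$ as $a\to0$. Condition (11) therefore holds.

Let $W$ be given by Lemma 4, and let $T_W$ be the sum of its holding times. Let $\Pi$ be the orthogonal projection onto $E_N$, and put $\Pi^\perp=\mathrm{Id}-\Pi$. Since $\Pi W\Pi=0$, we have $W=\Pi^\perp W+\Pi W\Pi^\perp$. Also $|d_0|<d_{2N}\le d_{N+1}$. Thus (13) gives

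$$
\|D^rWD^r\|\le2\|W\|(d_1d_{N+1})^r .
$$

By (7), $d_1d_{N+1}<e^{-(\mu_1+\mu_{N+1})h_*}\le e^{-2\sigma h_*}$. Hence, for large $r$,

$$
e^{\sigma(T_W+2rh_*)}\|D^rWD^r\|<1.\tag{20}
$$

Let $(\bar h_j)$ repeat the holding times of the word $D^rWD^r$, read from right to left. One cycle lasts $T_W+2rh_*$.

The duration of a word and its operator norm are continuous in its holding times. Therefore (20) persists when each holding time is changed by at most some $\delta>0$. For every schedule with $\sup_j|h_j-\bar h_j|\le\delta$, the quantity $e^{2\sigma t}(u[t],u[t])_{h_*}$ thus does not increase from the start of one cycle to the start of the next. Within a cycle, the evolution is uniformly bounded by Proposition 2. Equivalence of norms gives (4). ∎

**Remark 3.** The intervals can be rounded to multiples of any sufficiently small clock period. A uniformly sampled loop satisfying the hypotheses can therefore be stabilized by discarding samples in a fixed periodic pattern, provided its clock is fast enough. The proof gives no useful estimate of the cycle length, the overshoot $M$, or the tolerance $\delta$. These should be expected to deteriorate quickly as $N$ grows.

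## 4 Thresholds for the Gain and the Sampling Diameter

We now examine how close (19) is to being necessary, and we express it through the plant parameters.

**Definition 4.** For $T\in(0,\infty]$, let

$$
\Gamma(T)=\sup\{e^{\mu_1t}S(t):0<t\le T,\ t<\infty\}.
$$

For $\kappa>0$, let $n_u$ be the number of negative eigenvalues of $-f''-\lambda f$ with boundary conditions $f(0)=f'(1)+(q+\kappa)f(1)=0$.

Thus $n_u$ counts the unstable modes of the continuous-time loop $U=-\kappa y$. It equals the largest dimension of a subspace on which $\mathcal E$ is negative definite. Assumption 1 gives $n_u\ge1$.

The number $\Gamma(T)$ is finite, because

$$
e^{\mu_1t}\psi_n(t)=\int_0^te^{\mu_1(t-s)}e^{-(\mu_n-\mu_1)s}ds\le\frac1{\max\{-\mu_1,\mu_n-\mu_1\}}\le\frac2{\mu_n-2\mu_1}.\tag{21}
$$

**Theorem 2.** *Let Assumption 1 hold and let $\kappa\in\mathbb R$. A schedule of diameter at most $T\in(0,\infty]$ is not stabilizing in any of the following cases:*

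*(i) $\kappa\Gamma(T)\le1$;*

*(ii) $\kappa>0$ and $|z_0(h)|\le z_{n_u}(h)$ for all real $h$ with $0<h\le T$;*

*(iii) the schedule is uniform.*

*Proof:* (i) Take $u[0]=\phi_1$. Then

$$
y(t)=c_1e^{-\mu_1t}+\int_0^tg(t-s)U(s)\,ds,\qquad g(t)=S'(t)=\sum_nc_n^2e^{-\mu_nt}>0 .
$$

By (2), it suffices to show that $y\ge0$. For $\kappa\le0$ this follows by induction over the sampling intervals, since the input remains nonnegative.

Let $\kappa>0$, and suppose that $y\ge0$ on $[0,t_j]$. Then $U\le0$ on $[0,t_j)$. Since $g(s+\tau)\le e^{-\mu_1\tau}g(s)$, we have, for $0\le\tau\le h_j$,

$$
y(t_j+\tau)\ge\big(e^{-\mu_1\tau}-\kappa S(\tau)\big)y(t_j)\ge0 .
$$

This completes the induction.

(ii) Let $x_k$ be the coordinates of $f$ in a $(\cdot,\cdot)_h$-orthonormal eigenbasis of $\Phi(h)$. By Lemma 1(a), $\mathcal E(f,f)=\sum_{k\ge0}(1-z_k)x_k^2$. Hence $z_k>1$ exactly for $1\le k\le n_u$.

For these indices, $z_k^2\ge z_{n_u}^2$. For all other indices, including $0$, we have $z_k^2\le z_{n_u}^2$. Therefore

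$$
\mathcal E(\Phi(h)f,\Phi(h)f)=\sum_{k\ge0}(1-z_k)z_k^2x_k^2\le z_{n_u}^2\,\mathcal E(f,f).
$$

Choose $u[0]$ with $\mathcal E(u[0],u[0])<0$. Since $z_{n_u}>1$, we obtain, for every $j$,

$$
-\lambda\|u[t_j]\|^2\le\mathcal E(u[t_j],u[t_j])\le\mathcal E(u[0],u[0])<0 .
$$

So $u[t_j]$ does not tend to zero.

(iii) For $\kappa\le0$, use (i). For $\kappa>0$, the first observation in the proof of (ii) shows that $z_1(h)>1$ for every $h>0$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $T\in(0,\infty]$.*

*(a) If $\kappa\Gamma(T)>2$, every rate is attained by a cyclic schedule of diameter at most $T$. If $\kappa\Gamma(T)\le1$, no schedule of diameter at most $T$ is stabilizing.*

*(b) If $\kappa\ge1.3q+4\sqrt\lambda$, then (19) holds with $b=1/(4\lambda)$. If $\lambda>2\pi^2$ and $\kappa\le\frac12\big(q+\sqrt{\lambda-2\pi^2}\big)$, no schedule is stabilizing.*

*(c) Suppose that $n_u=1$, as is always the case for $\lambda\le9\pi^2/4$. A stabilizing schedule of diameter at most $T$ exists if and only if (19) holds for some $b\le T$. In that case, every rate is attained by such a schedule.*

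*Proof:* (a) If $\kappa\Gamma(T)>2$, then $\kappa S(b)>2w_1(b)$ for some $b\le T$. By (9) and (7), $|z_0(b)|>w_1(b)>z_1(b)$, so Theorem 1 applies. The second claim is Theorem 2(i).

(b) Let $b=1/(4\lambda)$ and $r=e^{1/4}$, so that $z_1(b)<w_1(b)<r$. Using $x\coth x\le1+|x|$, we obtain

$$
\frac{1+w_n(b)}{\psi_n(b)}=\mu_n\coth\frac{\mu_nb}2\le|\mu_n|+\frac2b\le\nu_n^2+9\lambda,
$$

with the middle expression understood by continuity when $\mu_n=0$. By (5),

$$
F_b(-r)\ge\frac{F_b(-1)}r\ge\frac{e^{-1/4}}{q+3\sqrt\lambda\coth(3\sqrt\lambda)}>\frac1{1.3q+4\sqrt\lambda}.
$$

The last step uses $e^{1/4}<1.29$ and $\coth(3\pi)<1.001$. Lemma 1(c) now gives $|z_0(b)|>r>z_1(b)$.

For the second claim, note that $\mu_n-2\mu_1\ge\nu_n^2+\lambda-2\pi^2$. Then (21) and (5) give $\Gamma(\infty)\le2/(q+\sqrt{\lambda-2\pi^2})$, and Theorem 2(i) applies.

(c) Combine Theorem 1 with Theorem 2(ii). The second positive root of $\nu\cot\nu=-(q+\kappa)$ exceeds $3\pi/2$, which gives the stated range of $\lambda$. ∎

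At high gain, the necessary and sufficient conditions agree to leading order, for any number of unstable modes.

**Theorem 3.** *Let Assumption 1 hold, and put*

$$
\tau_*=\frac{\pi^3}{(2\sqrt2-1)^2\,\zeta(3/2)^2}\approx1.359 .
$$

*For every $\eta\in(0,1)$ and $\sigma>0$, there is $\kappa_0=\kappa_0(\lambda,q,\eta,\sigma)$ such that the following hold for all $\kappa\ge\kappa_0$.*

*(a) No schedule of diameter at most $(1-\eta)\tau_*/\kappa^2$ is stabilizing.*

*(b) The rate $\sigma$ is attained by a cyclic schedule whose intervals all lie between $(1-\eta)\tau_*/\kappa^2$ and $(1+\eta)\tau_*/\kappa^2$.*

*Proof:* Let $\chi(s)=\tanh(s/2)/s$, with $\chi(0)=1/2$. Then

$$
F_h(-1)=\sum_nc_n^2\,h\chi(h\mu_n),
$$

and each term is increasing in $h$. With $n(\omega)=\lceil\omega/(\pi\sqrt h)\rceil$, we can write

$$
\frac{F_h(-1)}{\sqrt h}=\frac1\pi\int_0^\infty c_{n(\omega)}^2\,\chi(h\mu_{n(\omega)})\,d\omega .
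$$

As $h\to0$, the integrand tends to $2\chi(\omega^2)$. It is bounded by $C/(1+\omega^2)$, because $h\mu_{n(\omega)}\ge\omega^2/4-h\lambda$. We use dominated convergence together with the identities

$$
\chi(s)=\sum_{k\ge0}\frac4{s^2+(2k+1)^2\pi^2},\qquad\int_0^\infty\frac{d\omega}{\omega^4+A^2}=\frac{\pi}{2\sqrt2\,A^{3/2}}\quad(A>0).
$$

They give

$$
\lim_{h\to0}\frac{F_h(-1)}{\sqrt h}=\frac{2\sqrt2}{\pi^{3/2}}\sum_{k\ge0}(2k+1)^{-3/2}=\tau_*^{-1/2}.\tag{22}
$$

Set $\beta(h)=\kappa F_h(-1)$. If $\beta\ge1$, then $w_n+\beta\le\beta(w_n+1)$, so $\kappa F_h(-\beta)\ge1$. Lemma 1(c) then gives $|z_0|\ge\beta$. In the same way, $\beta\le1$ implies $|z_0|\le\beta$.

Let $a=(1-\eta)\tau_*/\kappa^2$ and $b=(1+\eta)\tau_*/\kappa^2$. By (22), $\beta(a)\to\sqrt{1-\eta}$ and $\beta(b)\to\sqrt{1+\eta}$ as $\kappa\to\infty$.

For large $\kappa$ and all $h\le a$, we therefore have $|z_0(h)|\le\beta(a)<1<z_{n_u}(h)$. Theorem 2(ii) gives (a).

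For (b), fix $N$ with $\mu_1+\mu_{N+1}\ge2\sigma$. By (7), both $z_{2N}(a)$ and $z_1(b)$ tend to $1$. Hence (11) holds for large $\kappa$, as does Assumption 2. Theorem 1 gives (b). ∎

**Remark 4.** Uniform sampling never stabilizes the loop. Yet at sufficiently high gain, an arbitrarily small relative variation of the intervals is enough for any prescribed rate. The constant $\tau_*$ depends on neither $\lambda$ nor $q$.

## 5 Numerical Example

We evaluate the conditions for the plant simulated in [3], with $\varepsilon=1$, $\lambda=10$ and $q=5.1$. The conclusions follow from the inequalities above and do not rely on simulation.

Since $\lambda>\pi^2$, proportional feedback fails both in continuous time and under uniform sampling. Take $\kappa=20$. Assumption 2 holds because $\sin\sqrt{10}$ and $\cos\sqrt{10}$ are both negative. Since $1.3q+4\sqrt\lambda<19.3$, Corollary 1(b) gives (19) with $b=0.025$.

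The roots $\nu_n$ satisfy $\nu_n+\arctan(\nu_n/q)=n\pi$, from which $\nu_1>2.6$ and $\nu_2>5.45$. Hence $\mu_1+\mu_2>16$, and $N=1$ suffices for $\sigma=8$.

To choose $a$, we use Poisson summation:

$$
S'(t)\le2e^{\lambda t}\sum_{n\ge1}e^{-(n-1/2)^2\pi^2t}=\frac{e^{\lambda t}}{\sqrt{\pi t}}\sum_{k\in\mathbb Z}(-1)^ke^{-k^2/t}\le\frac{e^{\lambda t}}{\sqrt{\pi t}}.
$$

Thus $S(a)\le2e^{\lambda a}\sqrt{a/\pi}$. For $a=10^{-3}$, we get $\kappa S(a)<0.73$, while $w_3(a)>e^{-(9\pi^2-10)a}>0.92$.

By Theorem 1, the law $U(t)=-20\,u(1,t_j)$ attains the rate $8$ under a cyclic schedule with two interval lengths, both between $1$ ms and $25$ ms. Once $h_*$ and $m$ are fixed, the second length solves the scalar equation $\ell_1(\Phi(h)^me_1)=0$.

For comparison, the observer-based design of [3] is certified there at the rate $0.0266$, for diameters up to about $0.8$ ms. That conservative guarantee covers every schedule of such diameter, whereas the present one covers a neighborhood of a designed schedule.

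## 6 Conclusion

For the collocated reaction-diffusion plant with $\lambda\ge\pi^2$, a sufficiently large nonresonant proportional gain attains every exponential decay rate through the choice of the sampling instants. The step response determines the required gain within a factor of two. The spectral condition (19) is exact when the continuous-time loop has one unstable mode, and it is asymptotically exact at high gain.

We have not determined whether (19) is necessary at every finite gain when several modes are unstable. Bounds on the cycle length, the overshoot and the timing tolerance also remain open, and they would be needed to assess the practical value of these schedules.
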